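# Nearly Sample-Optimal Structured Pruning via Coreset Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighting refits the next layer of a pruned network by least squares on a small unlabeled calibration set. However, a small error on that set need not carry over to new inputs. We determine, up to logarithmic factors, how much data this requires when the input distribution is arbitrary. If one layer is pruned to $k$ neurons, about $k$ examples suffice. If several layers are pruned to $K$ neurons in total, least-squares reweighting can need about $K^2$ examples, as many as an arbitrary refit of the whole pruned network. This holds for all three variants of greedy reweighted pruning, even on a ReLU network that computes a constant. We then show that refitting each layer on a small weighted subset of the examples reduces the requirement to about $K$. This holds for every network and selection rule, and costs a factor $1+\epsilon$ in each layer's objective. No method can improve on it by more than a logarithmic factor.

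## 1 Introduction

Structured pruning shrinks a trained network by deleting whole neurons or channels. When labels are unavailable, much of the lost accuracy can be restored by *reweighting*: the outgoing weights of the kept neurons are refitted by least squares on a few unlabeled examples (Mariet and Sra, 2016; He et al., 2017).

El Halabi et al. (2022) showed that selecting neurons for this fit is a weakly submodular problem. They proposed three ways of running the greedy algorithm through a deep network: LayerInChange, SeqInChange and AsymInChange. Their motivation is the limited-data regime, but their error bounds concern only the calibration examples. This leaves a basic question: *how many examples are needed before accuracy on them implies accuracy on new inputs?*

A layer with $k$ kept neurons poses a regression with $k$ features, so one might expect about $k$ examples per layer to suffice. However, the fitted weights become part of the features of later layers, and the same examples are used throughout. We show that this interaction changes the answer.

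**Our contributions.** Suppose that $L$ layers are each pruned to at most $k$ neurons using $n$ examples. The table gives the worst-case amount by which the error on new inputs exceeds a constant multiple of the calibration error, up to logarithmic factors.

| Setting | Excess error | Results |
|---|---|---|
| One layer, any reweighting | at most $k/n$ | Proposition 3.1 |
| LayerInChange, SeqInChange, AsymInChange | $(Lk)^2/n$ | Theorem 4.1, Proposition 4.2 |
| Sequential variants with coreset reweighting | $Lk/n$ | Theorems 5.2 and 5.5 |

The last row counts neurons rather than weights. It needs no assumption on weight norms, conditioning or tails. The separation between the last two rows occurs on a single instance: with the same sample, the three original variants have constant error while the coreset variants have vanishing error (Corollary 5.4).

**Related work.** The closest out-of-sample guarantees count weights or treat one layer. Suzuki et al. (2020) analyze spectral pruning of norm-constrained networks, with a deviation term of order $(\sum_\ell k_\ell k_{\ell+1}/n)^{1/2}$ up to logarithms, where $k_\ell$ are the pruned widths. Chee et al. (2022) treat one hidden layer through pseudo-dimension. Zhang and Yang (2026) obtain a one-layer estimation error of order $k/n$, with constants depending on the conditioning of the kept activations. Baykal et al. (2019) sample weights using few examples, under distributional assumptions and without competing with the least-squares fit. The preprint arXiv:2612.45198 studies what a least-squares refit reveals about its calibration data to an outside observer. In our lower bound, the pruned network itself plays that role.

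We use several known ideas. That exact empirical averages can expose a sample is familiar from adaptive data analysis (Dwork et al., 2015). Our decoder uses digit extraction (Bartlett et al., 2019) with sawtooth maps (Telgarsky, 2016). Our upper bound uses sample compression (Littlestone and Warmuth, 1986), which composes adaptively (Cummings et al., 2016). Coresets and approximate compression schemes for a single regression are also known (Boutsidis et al., 2013; Attias et al., 2024). We derive the version we need from Cohen et al. (2016).

## 2 Preliminaries

**Notation.** A network $f$ has $L$ hidden layers of widths $n_\ell\le N$. Its activations are row vectors
$$a^{\ell+1}(x)=\sigma(a^\ell(x)W^{\ell+1}+\beta^{\ell+1}),\qquad a^0(x)=x,$$
and its output is $f(x)=a^L(x)W^{L+1}$. We take $\sigma$ to be the ReLU, although Proposition 3.1 and Theorem 5.2 do not use this. Let $\Lambda_\ell$ be the Lipschitz constant of the map from $a^\ell W^{\ell+1}$ to the output. We write $[m]=\{1,\dots,m\}$, and $c,C$ denote positive absolute constants.

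The calibration set consists of $n\ge2$ independent draws from a distribution $\mathcal D$. The activations of layer $\ell$ on these examples form the rows of $A^\ell$. The matrix $B^\ell$ holds the updated activations, after layers $1,\dots,\ell-1$ have been pruned and reweighted. For a matrix $X$, we obtain $X_S$ by zeroing the columns outside $S$.

**Reweighted input change pruning.** In each layer, El Halabi et al. (2022) choose a set $S$ of $k_\ell\ge1$ neurons and new weights $\tilde W$ to reduce
$$\|Y-X_S\tilde W\|_F^2. \tag{1}$$
Biases are unchanged. The variants differ in the pair $(X,Y)$:

- LayerInChange uses $(A^\ell,A^\ell W^{\ell+1})$.
- SeqInChange uses $(B^\ell,B^\ell W^{\ell+1})$.
- AsymInChange uses $(B^\ell,A^\ell W^{\ell+1})$.

The set $S$ is built by Greedy, which repeatedly adds the column $X_i$ of largest gain
$$\|Y^\top\Pi_SX_i\|_2^2\,/\,\|\Pi_SX_i\|_2^2. \tag{2}$$
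Here $\Pi_S$ projects onto the orthogonal complement of the selected columns, and the gain is zero if $\Pi_SX_i=0$. The weights $\tilde W$ then minimize (1). We denote the resulting network by $\hat f$ and put $K=\sum_\ell k_\ell$.

**Risk.** A rare input can make the squared error arbitrarily large, so we clip it:
$$R(\hat f)=\mathbb E_{x\sim\mathcal D}\min\{1,\|f(x)-\hat f(x)\|_2^2\}.$$
Other clipping levels follow by rescaling the output. The calibration error $\hat R(\hat f)$ is the same average over the calibration set. All omitted proofs are in Appendix A.

## 3 Pruning one layer

We first show that pruning a single layer needs little data, however wide the next layer is.

**Proposition 3.1.** *Suppose only layer $\ell$ is pruned. With probability at least $1-\delta$, simultaneously for all $|S|\le k$ and all $\tilde W$,*
$$R(\hat f)\le\frac{4\Lambda_\ell^2}{n}\|A^\ell W^{\ell+1}-A^\ell_S\tilde W\|_F^2+C\,\frac{k\log(nN)+\log(1/\delta)}{n}.$$

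The proof projects the next layer's input onto a Gaussian direction, which leaves $k$ free coefficients in place of $kn_{\ell+1}$.

## 4 Pruning multiple layers

In this section, we show that the linear dependence on the number of kept neurons fails for several layers.

### 4.1 Least squares can memorize the calibration set

**Theorem 4.1.** *Let $L\ge8$ and let $k$ exceed an absolute constant. There is an integer $n^*$ with*
$$c\,(Lk)^2\,\frac{\log k}{\log(Lk)}\le n^*\le(Lk)^2$$
*such that the following holds for every $n\ge n^*$. There are a ReLU network $f\equiv1$ with at most $L$ hidden layers of width at most $k$, budgets $k_\ell$, and a distribution $\mathcal D$, for which, with probability at least $0.99$, each of the three variants returns a network with*
$$\hat R(\hat f)=0\qquad\text{and}\qquad R(\hat f)\ge\frac{n^*}{22\,n}.$$

*Proof sketch.* If the kept neurons are indicators of groups of inputs, reweighting replaces each deleted neuron by its group means. Over the first half of the network, this stores about $Lk^2$ empirical means. Each mean has about $L\log k/\log(Lk)$ digits, and each digit records how often one input was sampled. The second half of the network reads the digit of the current input.

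This yields a neuron that equals one throughout the support of $\mathcal D$ before pruning. After pruning, it equals one on the calibration set and zero on many other inputs. Greedy selects it in the last layer. The main difficulty is to stop selection and reweighting from destroying this computation along the way. We prevent this with special inputs of large norm. ∎

At $n=n^*$ the risk is constant, and $n^*$ is of order $(Lk)^2$ whenever $L$ is polynomial in $k$. The instance can be rescaled so that all inputs have norm at most one and all original weight matrices have spectral norm at most one.

### 4.2 Tightness

**Proposition 4.2.** *Let $f$ be a ReLU network with scalar output. With probability at least $1-\delta$, every network obtained by keeping at most $k$ neurons per layer and changing their outgoing weights satisfies*
$$R(\hat f)\le2\hat R(\hat f)+C\,\frac{(Lk)^2\log(2Lk)\log n+k\log N+\log(1/\delta)}{n}.$$

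So Theorem 4.1 is tight up to logarithms. In the worst case, layerwise least squares overfits as much as any way of choosing the remaining weights.

## 5 Coreset reweighting

In this section, we remove the quadratic dependence by changing only the reweighting step.

### 5.1 Reweighting

For $\alpha\in\mathbb Z_{\ge0}^n$, let $\tilde W(\alpha)$ be the minimum-norm minimizer of
$$\|\mathrm{Diag}(\alpha)^{1/2}(Y-X_S\tilde W)\|_F^2 .$$
It depends only on the rows with $\alpha_i>0$.

**Lemma 5.1.** *Given $X$, $Y$, $|S|\le k$ and $\epsilon\in(0,1]$, one can find in deterministic polynomial time a vector $\alpha\in\mathbb Z_{\ge0}^n$ with $O(k/\epsilon)$ non-zero entries, each at most $26n/\sqrt\epsilon$, such that*
$$\|Y-X_S\tilde W(\alpha)\|_F^2\le(1+\epsilon)\min_{\tilde W}\|Y-X_S\tilde W\|_F^2 .$$

*Coreset reweighting* runs SeqInChange or AsymInChange with $\tilde W(\alpha)$ in place of the least-squares solution. Both $S$ and $\alpha$ are still chosen using all $n$ examples.

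### 5.2 Error on new inputs

**Theorem 5.2.** *Fix any network, any distribution and $\epsilon\in(0,1]$. Run either sequential variant with coreset reweighting, choosing the budgets and the kept neurons by any data-dependent rule. With probability at least $1-\delta$,*
$$R(\hat f)\le2\hat R(\hat f)+\eta_n,\qquad \eta_n=C\,\frac{K\log N+\epsilon^{-1}K\log n+\log(1/\delta)}{n}.$$

The reason is that $O(K/\epsilon)$ examples and a short list of integers determine the entire pruned network. The proof applies to any fixed loss with values in $[0,1]$, including top-1 error against labels that the algorithm never sees.

**Corollary 5.3.** *For SeqInChange with coreset reweighting, let $e_\ell^2$ be the minimum of (1) over $\tilde W$ for the set selected in layer $\ell$. With probability at least $1-\delta$,*
$$R(\hat f)\le\frac{2(1+\epsilon)}{n}\Big(\sum_{\ell=1}^L\Lambda_\ell e_\ell\Big)^2+\eta_n .$$

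*Proof.* Processing layer $\ell$ moves the matrix of calibration outputs by at most $\sqrt{1+\epsilon}\,\Lambda_\ell e_\ell$ in Frobenius norm. Sum these changes and apply Theorem 5.2. ∎

Any guarantee for the selection step therefore transfers to new inputs. For example, Proposition 6.1 of El Halabi et al. (2022) gives $e_\ell^2\le e^{-\gamma_\ell k_\ell/n_\ell}\|B^\ell W^{\ell+1}\|_F^2$ for Greedy, where $\gamma_\ell$ is their submodularity ratio $\gamma_{\hat S_\ell,n_\ell}$. For AsymInChange, the factor $1+\epsilon$ also multiplies the inherited error, so it may compound across layers.

**Corollary 5.4.** *The instance of Theorem 4.1 can be chosen so that both sequential variants, with Greedy selection and coreset reweighting at $\epsilon=1$, have $R(\hat f)\le CLk\log n/n$ with probability at least $0.99$.*

### 5.3 Optimality

No method avoids a term of order $K/n$, even when every layer can be pruned without loss.

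**Theorem 5.5.** *Let $L\ge1$, $k\ge6$ and $n\ge Lk$. There is a ReLU network $f$ with $L$ hidden layers of width polynomial in $Lk$ with the following property. Take any randomized procedure that knows $f$, receives $n$ examples, and returns a ReLU network with at most $L$ hidden layers of width at most $k$. For some distribution, the activations of each layer of $f$ lie in a subspace of dimension $k$, and yet*
$$\mathbb E\,R(\hat f)\ge\frac{Lk}{128\,n}.$$

On these instances Greedy drives (1) to zero. Indeed, while the residual is non-zero, some column has positive gain, and adding it raises the rank of the selected columns. Coreset reweighting then has $\hat R=0$, so Theorem 5.2 is optimal up to a factor $O(\log n)$ for fixed $\epsilon$.

## 6 Conclusion

Exact least-squares reweighting can require a calibration set quadratic in the number of kept neurons. Solving the same regressions approximately on coresets brings this down to nearly linear, which is optimal up to a logarithm. These are worst-case statements. The hard network uses a very large dynamic range, and we do not claim that trained networks behave like it. Closing the logarithmic gaps and evaluating coreset reweighting empirically remain open.

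## A Missing proofs

### A.1 Uniform bounds: Proof of Propositions 3.1 and 4.2

Let $\hat{\mathcal D}$ and $\hat{\mathbb E}$ denote the empirical measure and average. Suppose a family $\mathcal E$ of sets cuts out at most $G$ subsets of any $2n$ points. Vapnik's inequality (Anthony and Shawe-Taylor, 1993) states that, for $u>0$,
$$\Pr\big[\exists E\in\mathcal E:\ \mathcal D(E)-\hat{\mathcal D}(E)>\sqrt{u\,\mathcal D(E)}\,\big]\le4Ge^{-nu/4}.$$
Put $\Phi=\sup_{E\in\mathcal E}(\mathcal D(E)-2\hat{\mathcal D}(E))$. Since $\sqrt{u\mathcal D(E)}\le(u+\mathcal D(E))/2$,
$$\Pr[\Phi>u]\le4Ge^{-nu/4}. \tag{3}$$
If $\mathcal E$ contains every level set $\{|\psi|>s\}$ of a function $\psi$, integrating over levels gives
$$\mathbb E\min\{1,\psi^2\}\le2\hat{\mathbb E}\min\{1,\psi^2\}+\Phi. \tag{4}$$

*Proof of Proposition 3.1.* For $g\in\mathbb R^{n_{\ell+1}}$, let $\mathcal E_g$ consist of the sets
$$\{x:|a^\ell(x)W^{\ell+1}g-a^\ell(x)w|>s\},\qquad \|w\|_0\le k,\quad s\ge0 .$$
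For a fixed support, each is a union of two halfspaces in $k+1$ variables. By Sauer's lemma we may take $G=N^k(2n+1)^{2(k+2)}$.

Let $\Phi_g$ be the corresponding supremum and $Z_g=(n\Phi_g/4-\log 4G)_+$. By (3), $\mathbb Ee^{Z_g/2}\le2$. Now let $g$ be standard Gaussian. Jensen's and Markov's inequalities give, with probability at least $1-\delta$,
$$\mathbb E_g\Phi_g\le\frac4n\big(\log 4G+2\log(2/\delta)\big).$$

For any vector $z$,
$$\tfrac12\min\{1,\|z\|_2^2\}\le\mathbb E_g\min\{1,\langle z,g\rangle^2\}\le\|z\|_2^2 .$$
The first inequality uses $\min\{1,st\}\ge\min\{1,s\}\min\{1,t\}$ and $\mathbb E\min\{1,g_1^2\}=1-\sqrt{2/(\pi e)}>1/2$.

Let $z(x)$ be $\Lambda_\ell$ times the change in the next layer's input, so that $\|f(x)-\hat f(x)\|_2\le\|z(x)\|_2$. Apply (4) to $\langle z(x),g\rangle$ and average over $g$. This gives $R(\hat f)\le4\hat{\mathbb E}\|z\|_2^2+2\mathbb E_g\Phi_g$. ∎

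*Proof of Proposition 4.2.* ReLU networks with $p\ge2$ parameters and depth $L$ have pseudo-dimension $O(pL\log p)$ (Bartlett et al., 2019). Fix a set of $\min\{k,n_1\}$ first-layer neurons containing the kept ones, in at most $N^k$ ways. The functions $\hat f\pm s$ are networks on these features with $O(Lk^2)$ parameters, so their pseudo-dimension is $d=O((Lk)^2\log(2Lk))$. The sets $\{|f-\hat f|>s\}$ thus admit $G=N^k(2n+1)^{2d}$. Apply (3) and (4). ∎

### A.2 Memorization: Proof of Theorem 4.1

Set
$$q=\Big\lfloor\frac{k-13}2\Big\rfloor,\quad P=\Big\lfloor\frac L4\Big\rfloor,\quad b=\lceil\log_q(3qL)\rceil,\quad T=1+\Big\lfloor\frac{L/2-3}{b}\Big\rfloor,$$
$$Q=q^b,\qquad \mu=qT/2,\qquad n^*=Pq^2T .$$
For large $k$ we have $q\ge k/3$, $P\ge L/6$, $L/(8b)\le T\le L$ and $b=O(\log(Lk)/\log k)$. Hence $n^*$ lies in the stated range, $Q\ge3qT$, and $\mu\ge ck\sqrt L$.

The construction has four further parameters, chosen in the order $M$, $(\Gamma_\ell)$, $H$, $\xi$.

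**Step 1: The network on regular inputs.** A *regular input* is a tuple $(p,i,j,t)\in[P]\times[q]\times[q]\times[T]$. Its *group* is $(p,i)$, and the *marker* of that group is $(p,i,1,1)$. With $g=(p-1)q+i$ and $h=(p-1)q+j$, the network receives the *code*
$$(g,g^2,h,h^2,t,t^2,Q^{-t}).$$
An expression such as $(g-g_0)^2$, with $g_0$ constant, denotes the corresponding affine function of the code. Nonnegative quantities are copied between layers by ReLUs with unit weight.

For $p'\in[P]$, put $o=(p'-1)q$. Layer $2p'-1$ is a *write layer*. It holds the code, two registers $\theta,\nu$ that start at zero, and, for $i',j'\in[q]$, the neurons
$$u_{i'}=\sigma\big(1-(g-o-i')^2\big),\qquad v_{j'}=\sigma\big(Q^{-t}-(h-o-j')^2\big),$$
$$v_0=\sigma\big(1-(h-o-1)^2-(t-1)^2\big).$$
Thus $u_{i'}$ indicates group $(p',i')$, and $v_0$ indicates the markers with $p=p'$. The neuron $v_{j'}$ equals $Q^{-t}$ if $(p,j)=(p',j')$ and zero otherwise.

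Layer $2p'$ is a *read layer*. It holds copies of the code and registers, neurons $\sigma(Mu_{i'})$ with no outgoing weights, and
$$r_0=\sigma(v_0),\qquad r_{j'}=\sigma\big(v_{j'}-(h-o-j')^2\big).$$
On leaving it, the registers are updated by $\theta\leftarrow\theta+\sum_{j'\ge1}r_{j'}$ and $\nu\leftarrow\nu+r_0$.

From the final registers, define $d_0=\theta$ and
$$d_{l+1}=\sigma(qd_l)+2\sum_{w=1}^{q-1}(-1)^w\sigma(qd_l-w\nu/2), \tag{5}$$
$$z=10Q\mu\sum_{s=1}^T\sigma\big(d_{(s-1)b}-(t-s)^2\big)+30\,\sigma\big(\tfrac45-\mu\nu\big)+30\,\sigma\big(\mu\nu-\tfrac43\big)-6. \tag{6}$$
After $(T-1)b+1$ further layers, $z$ is an affine function of the activations. Each of these layers needs at most $q+12$ neurons: $q$ for (5), seven for the code, and five for $\nu$, the running sum, its next term and the last two hinges of (6).

The last two layers are
$$\big(\sigma(z),\ \sigma(z-1),\ \chi=\sigma(g)\big),$$
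$$\big(y_1=\sigma(\sigma(z)-\sigma(z-1)),\quad y_2=\sigma(1+\xi\chi),\quad y_3=\sigma(\xi\chi)\big),$$
where $\xi>0$. The output is $y_2-y_3\equiv1$. The depth is $L'=2P+(T-1)b+3\le L$.

**Step 2: Anchors.** Append three *keys* $\kappa_0,\kappa_1,\kappa_2$ to the input and copy them through layers $1,\dots,L'-2$. They vanish on regular inputs. The width is now at most $2q+13\le k$.

Call a neuron of these layers *plain* unless it is a key, a $u$ or a $v$. Number all plain neurons $4,5,\dots,a_{\max}$, so that $a_{\max}\le Lk$. For $a\in[a_{\max}]$, *anchor* $a$ is the input with zero code and keys $H(1,a,a^2)$. We add the following terms to pre-activations in layer $\ell$.

- Plain neuron $a_0$ receives $\Gamma_\ell\big(\kappa_0-2(\kappa_2-2a_0\kappa_1+a_0^2\kappa_0)\big)$. On anchor $a$ this equals $\Gamma_\ell H(1-2(a-a_0)^2)$.
- Every $u$, every $v$, and $\chi$ receive $-\Gamma_\ell\kappa_0$.
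- The quantity $z$ receives $+\Gamma_\ell\kappa_0$.

Activations on anchors are $O(H)$. We can therefore choose $\Gamma_1,\Gamma_2,\dots$ successively so that, for all $H\ge1$, the rest of each modified pre-activation is at most $\Gamma_\ell H/2$ in absolute value on anchors. Among the anchors, each plain neuron is then active only on its own. The neurons $u,v,\chi$ vanish on all anchors, and $z\ge\Gamma_{L'-1}H/2$ there.

Under $\mathcal D$, each regular input has mass $1/(2n)$. The remaining mass, at least $1/2$, is uniform on the anchors. The budget is $q+12$ in write layers, one in the last layer, and the full width elsewhere. Every layer is reweighted.

**Step 3: Good samples.** Call a group *valid* if its marker is sampled exactly once. Call the sample *good* if:

1. every anchor occurs;
2. every group has between $3\mu/4$ and $5\mu/4$ examples;
3. every group has examples with two different values of $j$;
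4. at least $Pq/4$ groups are valid.

Each anchor has expected count at least $\mu/18$. Each group has expected count $\mu$, and its two parts $j\le q/2$ and $j>q/2$ each have expected count at least $\mu/3$. By Chernoff and union bounds, conditions 1–3 fail with probability at most $5Lk\,e^{-\mu/48}$.

A group is valid with probability $\frac12(1-\frac1{2n})^{n-1}>0.3$. Resampling one example changes the number of valid groups by at most two. It changes it only if the old or new example is a marker, which has probability at most $Pq/n$. By the Efron–Stein inequality, this number has variance at most $2Pq$. So condition 4 fails with probability at most $800/(Pq)$.

For large $k$, uniformly in $L$, the sample is thus good with probability at least $0.99$. There are finitely many patterns of sampled inputs, so the choices below can be made uniformly over good samples.

**Step 4: The averaged network.** Fix a good sample. In a write layer, let $\bar V_{i'j'}$ be the mean of $v_{j'}$ over the examples in the group indicated by $u_{i'}$. The *averaged network* feeds $\sum_{i'}\bar V_{i'j'}u_{i'}$ to the read layer in place of $v_{j'}$, for $j'=0,\dots,q$. Call a regular input *exposed* if it is unsampled and its group is valid.

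**Lemma A.1.** *In the original network, $z\ge2$ on all regular inputs. In the averaged network, $z\le-2$ on exposed inputs and $z\ge2$ on all other regular inputs.*

*Proof.* By (6), $z\ge2$ whenever $\mu\nu=0$ or $\mu\nu\ge8/5$. This covers the original network, where $\nu\in\{0,1\}$.

Consider an input $(p,i,j,t)$ of the averaged network. Let $m$ be the number of examples in its group, $c_0$ the count of the marker, and $c_s$ the count of $(p,i,j,s)$ for $s\in[T]$. Only read layer $2p$ changes the registers, and
$$\theta=\frac1m\sum_{s=1}^Tc_sQ^{-s},\qquad \nu=\frac{c_0}m .$$
If the group is not valid, then $\mu\nu=0$ or $\mu\nu\ge8/5$, and we are done.

Otherwise $\nu=1/m$ and $\mu\nu\in[4/5,4/3]$. Moreover $\theta/\nu\le m/Q\le1/4$. On $[0,\nu/2]$, the map (5) sends $d$ to $\nu\,\mathrm{dist}(qd/\nu,\mathbb Z)$. Hence
$$d_l=\nu\,\mathrm{dist}(q^l\theta/\nu,\mathbb Z)\in[0,1).$$
Only the term $s=t$ survives in (6). The fractional part of $Q^{t-1}\theta/\nu$ is $\sum_{s\ge t}c_sQ^{t-1-s}\le1/4$, so
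$$z=10\mu\nu\sum_{s\ge t}c_sQ^{t-s}-6 .$$
If $c_t\ge1$, this is at least $2$. If $c_t=0$, the sum is at most $m/Q\le1/4$, and $z\le10/3-6<-2$. ∎

**Step 5: Pruning produces the averaged network.**

**Lemma A.2.** *For large enough $M$, the following hold for each variant, every good sample and every $\ell\le L'-1$, once the layers before $\ell$ have been processed.*

1. *As $H\to\infty$, the pre-activations of layer $\ell$ converge on regular inputs to those of the averaged network. On anchors, they differ from the original ones by $o(1)$.*
2. *For large $H$, the keys, the code and the neurons $u,v,\chi$ retain their original incoming weights, and hence their values.*

*Proof.* Both claims hold for $\ell=1$. Assume them up to layer $\ell\le L'-2$. Split $X=[F,U,V]$, where $F$ holds the keys and plain neurons, and $U,V$ are present only in write layers. Split the rows of $W^{\ell+1}$ accordingly.

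The matrices $U,V$ do not depend on $H$ and vanish on anchor rows. The columns of $U$ are non-zero and orthogonal. The matrix $F/H$ converges to a matrix $F_\infty$ supported on anchor rows. This limit has full column rank. Indeed, on anchors $1,2,3$ only the keys are active, and they form a Vandermonde matrix, while each plain neuron is the only plain neuron active on its own anchor.

We have
$$Y=FW_F+UW_U+VW_V+\Delta,$$
where $\Delta=(A^\ell-B^\ell)W^{\ell+1}$ for AsymInChange and $\Delta=0$ otherwise. By induction, $\Delta$ converges, with limit zero on anchor rows. In write layer $2p'-1$, its limit is also zero on examples with $p=p'$, whose registers are still zero in both networks. The limit of $\Delta$ is therefore orthogonal to $F_\infty$, $U$ and $V$.

*Selection.* Only write layers need to be considered. There $W_F$ has full row rank, because the keys are copied and the nine plain neurons are copied up to key terms. So $Y/H$ converges to a matrix with the same column space as $F_\infty$.

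Suppose the current selection is a proper subset of the columns of $F$, and divide the gains (2) by $H^2$. Every remaining column of $F$ has a positive limit, and every column of $U$ or $V$ has limit zero. Thus, for large $H$, Greedy first selects the twelve columns of $F$.

Suppose next that it has selected $F$ and the columns $u_i$ for $i\in J\subsetneq[q]$. The projection in (2) annihilates $FW_F$. The gains converge to those of the problem on regular rows with selected columns $U_J$ and target $[MU,V]$. In that problem, the best remaining $u_i$ has gain at least $M^2m_*$, where $m_*=\max_{i\notin J}\|u_i\|_2^2\ge1$.

A zero column of $V$ has gain zero. A non-zero column $v$ lies outside the span of $U$, by condition 3 of a good sample. Let $v'$ be its residual after projecting off $U_J$, and let $\rho<1$ be the fraction of $\|v'\|_2^2$ in the span of $U$. Then $v$ has limiting gain at most $M^2\rho m_*+\|V\|_F^2$.

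Only finitely many values of $\rho$ and $\|V\|_F$ occur, and they do not depend on $M$ or $(\Gamma_\ell)$. For large $M$, and then large $H$, Greedy therefore selects another column of $U$. It ends with exactly $[F,U]$.

*Reweighting.* In every layer under consideration, $[F/H,U]$ converges to the full-rank matrix $[F_\infty,U]$. The least-squares solution is thus unique for large $H$. The coefficients of $VW_V+\Delta$ on $[F/H,U]$ converge to $(0,\bar VW_V)$. Hence
$$\tilde W_F=W_F+o(1/H),\qquad \tilde W_U=W_U+\bar VW_V+o(1).$$
Activations are bounded on regular inputs. On anchors they are $O(H)$, and the neurons $u,v$ vanish. This proves claim 1 for layer $\ell+1$.

The targets of the neurons in claim 2 are combinations of the keys and the code, which are kept and unchanged. Their original weights fit exactly, so uniqueness proves claim 2. ∎

**Step 6: The last two layers.** The neurons $\sigma(z)$ and $\sigma(z-1)$ have identical targets, so they receive identical new weights. Write them as $\sigma(\hat z)$ and $\sigma(\hat z-1)$. By the two lemmas, for large $H$ we have $z,\hat z\ge1$ on all calibration examples, and $\hat z\le0$ on exposed inputs.

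In layer $L'-1$, the columns of $X$ are therefore $\hat z,\hat z-\mathbf 1,\chi$, with $z$ in place of $\hat z$ for LayerInChange. They are independent for large $H$: the first, divided by $H$, has a non-zero limit supported on anchors, while $\mathbf 1$ and $\chi$ are independent on regular rows. In all three variants the target columns are $\mathbf 1,\xi\chi,\xi\chi$. The original weights fit them exactly and are returned.

In layer $L'$, the columns are $\mathbf 1,\mathbf 1+\xi\chi,\xi\chi$, and the target is $\mathbf 1$. Only $y_1$ fits it exactly, so Greedy selects $y_1$, with weight one. For every $\xi>0$, the network $\hat f$ thus equals one on the calibration set and zero on exposed inputs.

Each valid group has at least $qT-5\mu/4=3qT/8$ unsampled inputs. Consequently
$$R(\hat f)\ge\frac{Pq}{4}\cdot\frac{3qT}{8}\cdot\frac1{2n}=\frac{3n^*}{64n}\ge\frac{n^*}{22n}.\qquad∎$$

*Normalization.* Multiply the input and layers $1,\dots,L'-1$ by rapidly decreasing positive factors, adjusting weights and biases accordingly. The three variants commute with this rescaling. Then scale $y_1$ down, double $y_2$ and $y_3$ while halving their output weights, and take $\xi$ small. Step 6 still selects $y_1$ and returns the same function. All input norms and original spectral norms can thereby be made at most one.

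### A.3 Coreset reweighting: Proof of Lemma 5.1, Theorem 5.2 and Corollary 5.4

We use the following result of Cohen et al. (2016, Section 4). If a matrix $M$ satisfies $\|M\|_2\le1$ and $\|M\|_F^2\le k$, and $0<\tau<1/2$, then a deterministic polynomial-time algorithm finds a nonnegative diagonal matrix $D$ with $O(k/\tau^2)$ non-zero entries and $\|M^\top(D-I)M\|_2\le\tau$.

*Proof of Lemma 5.1.* We may assume $X_S\ne0$. Let $U$ be an orthonormal basis of its column space. Put
$$E=Y-UU^\top Y,\qquad \lambda=\|E\|_F^2/k,\qquad \bar E=E(E^\top E+\lambda I)^{-1/2},$$
with $\bar E=0$ if $E=0$. Then $\|\bar E\|_2\le1$, $\|\bar E\|_F^2\le k$ and $U^\top\bar E=0$.

Apply the cited result to $M=[U,\bar E,\mathbf 1/\sqrt n]/\sqrt3$ with $\tau=\sqrt\epsilon/17$. Round the entries of $D$ down to multiples of $\tau$, which adds at most $\tau$ to the spectral error. Reading off blocks, the rounded matrix satisfies
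$$U^\top DU\succeq\tfrac12I,\qquad \|U^\top D\bar E\|_2\le6\tau,\qquad \operatorname{tr}D\le\tfrac32n .$$
Set $\alpha_i=D_{ii}/\tau$, an integer at most $26n/\sqrt\epsilon$.

The weighted fit is $U(U^\top DU)^{-1}U^\top DY$. Its objective (1) equals
$$\|E\|_F^2+\|(U^\top DU)^{-1}U^\top DE\|_F^2 .$$
The matrix $Z=U^\top D\bar E$ has rank at most $k$, so
$$\|U^\top DE\|_F^2=\|ZE^\top\|_F^2+\lambda\|Z\|_F^2\le36\tau^2(\|E\|_F^2+\lambda k)=72\tau^2\|E\|_F^2 .$$
The objective is thus at most $(1+288\tau^2)\|E\|_F^2\le(1+\epsilon)\|E\|_F^2$. ∎

*Proof of Theorem 5.2.* A *description* lists, for each layer, a nonempty set $S_\ell$ and a vector $\alpha^\ell$ obeying the size bounds of Lemma 5.1. Fix a description with $\sum_\ell|S_\ell|=K$. Let $I\subseteq[n]$ be the union of the supports of its vectors, so that $|I|\le CK/\epsilon$.

The original network, the description and the examples $(x_i)_{i\in I}$ determine the pruned network. Indeed, once the layers before $\ell$ have been rebuilt, we can compute the rows of $A^\ell$ and $B^\ell$ indexed by $I$. These rows determine $\tilde W(\alpha^\ell)$.

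Condition on $(x_i)_{i\in I}$. The losses $Z_i\in[0,1]$ of this network on the other examples are independent, with mean its risk $R$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-Z_i}\le e^{-R/2}$. By Markov's inequality, with probability at least $1-e^{-u}$,
$$(n-|I|)R\le2\sum_{i\notin I}Z_i+2u,\qquad\text{and so}\qquad R\le2\hat R+\frac{2u+|I|}n .$$

The theorem is trivial when $K/\epsilon>n$. For each remaining value of $K$, the number of descriptions is at most
$$\mathcal N_K=(LN)^K\big(1+26Ln^2/\sqrt\epsilon\big)^{CK/\epsilon}.$$
As $L\le K\le\epsilon n$, we have $\log\mathcal N_K=O(K\log N+\epsilon^{-1}K\log n)$. Take $u=\log(n\mathcal N_K/\delta)$ and apply a union bound over descriptions and over $K\le n$. The resulting event covers whichever description the algorithm chooses. ∎

*Proof of Corollary 5.4.* Fix all parameters of Appendix A.2 except $\xi$. Fix also a sample and a description of layers $1,\dots,L'-1$. The solution $\tilde W(\alpha)$ is linear in each target column, and $\xi$ enters only through the weights leading to $y_2$ and $y_3$. Their updated columns are therefore $\sigma(\mathbf 1+\xi\psi)$ and $\sigma(\xi\psi)$. As the sample and description vary, $\psi$ ranges over a finite set independent of $\xi$.

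In both sequential variants, the last target and the column of $y_2$ are thus $\mathbf 1+O(\xi)$. Greedy is optimal for budget one, so the calibration outputs are also $\mathbf 1+O(\xi)$. Choose $\xi$ so small that $\hat R\le1/n$ in every case, and apply Theorem 5.2 with $K\le Lk$ and $N\le k\le n$. ∎

### A.4 Lower bound for all methods: Proof of Theorem 5.5

Inputs are pairs $(z,z^2)$ with $z\in\{0,1,\dots,Lm\}$. Split the positive values into $L$ blocks of size $m$.

The networks the procedure may return, thresholded at $1/2$, have VC-dimension $d$ polynomial in $Lk$ (Bartlett et al., 2019). They produce at most $(m+1)^d$ patterns on a block. By Hoeffding's inequality, a uniformly random labeling is within Hamming distance $m/4$ of a given pattern with probability at most $e^{-m/8}$. For some $m$ polynomial in $Lk$, there are thus labels $y_z\in\{0,1\}$ such that every permitted network misclassifies at least a quarter of every block. Its average clipped squared error on each block is at least $1/16$.

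Layer $\ell$ of $f$ holds $z$, $z^2$, a running sum, and the indicators $\sigma(1-(z-z_0)^2)$ for $z_0$ in block $\ell$. On leaving the layer, the indicators are added to the sum with weights $y_{z_0}$. The output is the final sum, so $f(z,z^2)=y_z$ for $z\ge1$.

Create $k-3$ slots for each block, and fill them independently with uniform points of that block. Give each slot mass $1/(2n)$, and put the remaining mass on $z=0$. At most $k-3$ indicators per layer are non-zero on the support, so each layer's activations lie in a subspace of dimension $k$.

A given slot is never sampled with probability $(1-\frac1{2n})^n\ge\frac12$. Conditional on this, its point is uniform in its block and independent of $\hat f$. Averaging over the random distribution gives
$$\mathbb E\,R(\hat f)\ge L(k-3)\cdot\frac1{2n}\cdot\frac12\cdot\frac1{16}\ge\frac{Lk}{128n}.$$
Some fixed filling of the slots attains at least this average. ∎
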